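\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Kac-Rice formulae of all orders and optimal estimation\\ of the crossings of sampled piecewise smooth processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ trajectories of a piecewise smooth process are recorded every $h$ units of time. How much can be learnt about their crossings of a surface, which take place between the records? Aza\"is and Genadot proved a Kac-Rice formula for the mean number of crossings, and derived an estimator that is consistent when first $n\to\infty$ and then $h\to0$. We extend their formula to the factorial moment measures of all orders, for any closed set and without a Lebesgue density. We then give a version that uses the process at the sampling times only. Under a smoothness condition of order $\beta$, its remainder is $O(h^\beta)$, in total variation for the law of the whole point process of crossings. The resulting estimators have no bandwidth. For Markov processes whose jump intensities have $\beta-1$ derivatives along the flow, they recover the mean and the law of the number of crossings at the rate $n^{-1/2}+h^\beta$ in every dimension. We prove that this rate is minimax.
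\end{abstract}

\section{Introduction}

Many systems follow a known differential equation that is interrupted by random jumps. Examples are the amount of a contaminant in an organism, the workload of a network, or a particle that changes its velocity. The risk attached to such a system is often measured by its crossings of a critical surface $S$ during a time window $(0,H)$. One may ask for the mean number of crossings, but also for its variance, for the probability that there is no crossing, or for the law of the first one. In practice the trajectories are seen on a time grid, so that the crossings themselves are never observed. The aim of this article is to express all these quantities through Kac-Rice formulae, and to determine how accurately they can be recovered from the grid.

\smallskip\noindent
We work with piecewise smooth processes (PSPs), a class that contains the piecewise deterministic Markov processes (PDMPs) of \cite{Da93}. Formulae for the mean number $C_S(H)$ of continuous crossings are due to Borovkov and Last in the stationary case \cite{BL08,BL12} and to Dalmao and Mordecki in dimension one \cite{DM15}. For a non-stationary PSP in $\R^d$ with vector field $r$, Aza\"is and Genadot \cite[Theorem 2.10]{AG} proved that
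\begin{equation}\label{eq:AG}
C_S(H)=\int_S|(r(x),\nu(x))|\int_0^Hp_s(x)\,\dd s\,\sigma(\dd x).
\end{equation}
Here $S$ is a compact hypersurface transverse to $r$, with unit normal $\nu$ and surface measure $\sigma$, and $X(s)$ has a density $p_s(x)$ that is continuous near $S$. All these results concern the first moment. The Rice formulae of higher order \cite{AW,AAL} are stated for $\mathcal C^1$ paths and call for a joint density at several times. A PSP has no such density as soon as it may avoid jumping between two of these times. A second-order formula appears in \cite{DM15}, but for a smooth Gaussian process with added jumps. In Theorem \ref{th:kr} we prove a formula of every order for PSPs. Its geometric form, Corollary \ref{cor:geo}, reduces to \eqref{eq:AG} at order one. At order $k$ it has $2^{k-1}$ terms, of which the classical Rice integral is only one.

\smallskip\noindent
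Formula \eqref{eq:AG} involves the law of the process at all times. In \cite[Theorem 3.1]{AG}, a kernel estimator and a quadrature rule are plugged into it, and consistency is obtained in the iterated limit $n\to\infty$, then $h\to0$, without a rate. Our main result, Theorem \ref{th:sampled}, is a Kac-Rice formula that involves the sampling times only. Let $\Xi$ be the point process of crossings. For a map $\psi$ from $[0,H]$ to the grid, let $\Xi^\psi$ be the crossings found when the state at time $s$ is extrapolated along the flow from the record at time $\psi(s)$. We construct an explicit signed measure $\mu$ such that, under a smoothness condition of order $\beta$,
\begin{equation}\label{eq:intro}
\EE\,G(\Xi)=\int\EE\,G(\Xi^\psi)\,\mu(\dd\psi)+O(h^\beta),\qquad\text{uniformly over all functionals }|G|\le1.
\end{equation}
Replacing the expectation on the right by an empirical mean gives an estimator. It is consistent however $n\to\infty$ and $h\to0$, with no smoothness or density condition (Theorem \ref{th:est}). On H\"older classes of Markov processes, its error for the mean and for the law of the number of crossings is of order $n^{-1/2}+h^\beta$, and no estimator does better (Theorem \ref{th:minimax}). We also prove that observing the velocity, as advocated in \cite{AG}, can improve the rate (Proposition \ref{prop:velocity}). To our knowledge, no rate and no lower bound were available for this problem, even for the mean.

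\smallskip\noindent
Some ingredients have relatives elsewhere. Signed combinations of random grids are used in \cite{AB,Rey} to simulate Markov semigroups at high order. Those grids are refined locally, which is impossible with data. Our measure $\mu$ is built from the Ewens weights \cite{Ew} with a negative parameter. It realizes Lagrange interpolation on simplices of all dimensions at once, and the bound on its mass matches the dimension-free bound of Bos \cite{Bos} on the Lebesgue constant. Rates of the form $n^{-1/2}+h^\beta$ are known for the mean function of sampled curves \cite{CY}, and discretization errors for occupation times are studied in \cite{Alt}.

\smallskip\noindent
Section \ref{s:kr} contains the Kac-Rice formulae, in continuous time (Subsection \ref{ss:all}) and on a grid (Subsection \ref{ss:grid}). The estimators are studied in Section \ref{s:stat}. Section \ref{s:pdmp} checks the smoothness condition on concrete models and gives the lower bounds. The proofs for these three sections are gathered in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

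\section{Kac-Rice formulae for the point process of crossings}\label{s:kr}

\subsection{Definitions and notation}

\subsubsection{The process}

The state space is $E=\mathcal X\times\mathcal Y$, where $\mathcal X\subset\R^d$ is open and $\mathcal Y$ is a finite set of modes. The letter $X$ denotes the whole state, that is, the position and the mode. A set $S\subset\mathcal X$ is identified with $S\times\mathcal Y$, and Lebesgue and surface measures are multiplied by the counting measure of $\mathcal Y$. The vector field $r:E\to\R^d$ is $\mathcal C^1$ and complete in each mode. Its flow $(\phi_t)_{t\in\R}$ leaves the mode unchanged.

A PSP has random jump times $0=T_0<T_1<\cdots$, which tend to infinity or are eventually infinite, and satisfies
$$X(t)=\phi_{t-T_i}(X(T_i)),\qquad T_i\le t<T_{i+1}.$$
Neither stationarity nor the Markov property is assumed. We write $N$ for the number of jumps in $(0,H]$. The \emph{label} of the process is
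$$\xi(t)=\phi_{-t}(X(t)).$$
It names the orbit followed at time $t$, and it takes a constant value $\xi_i$ on $[T_i,T_{i+1})$.

\subsubsection{The crossings}

The following hypothesis is in force throughout.

\begin{assumption}\label{as:jump}
The set $S$ is closed in $\mathcal X$. Almost surely, $X(T_i-)\notin S$ and $X(T_i)\notin S$ for $1\le i\le N$.
\end{assumption}

As in \cite{BL12,AG}, a continuous crossing is an isolated point of $\{t:X(t)\in S\}$ at which the position is continuous. For $z\in E$, let $\Gamma(z)$ be the set of isolated points of $\{t\in\R:\phi_t(z)\in S\}$ that lie in $(0,H)$. By Assumption \ref{as:jump}, a time $s\in(0,H)$ is a continuous crossing if and only if $s\in\Gamma(\xi(s))$. We set
$$\Xi=\{(s,\xi(s)):s\in\Gamma(\xi(s))\},\qquad c=\#\Xi,\qquad C_S(H)=\EE\,c.$$
A point $(s,z)$ of $\Xi$ gives the time $s$ and the state $\phi_s(z)$ of a crossing. For a Borel function $g$ on $(0,H)^k\times E^k$, we denote by $\langle\Xi,g\rangle_k$ the sum of $g(s,z)$ over all $k$-tuples $(s_a,z_a)_{a\le k}$ of points of $\Xi$ with $s_1<\dots<s_k$. In particular $\langle\Xi,1\rangle_k=\binom ck$.

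\subsection{Factorial moments of all orders}\label{ss:all}

Let $D_k=\{t:0\le t_1\le\dots\le t_k\le H\}$, and write $\xi(t)=(\xi(t_1),\dots,\xi(t_k))$ for $t\in D_k$. For $z\in E^k$, let
$$\Gamma_k(z)=\{s:\ s_1<\dots<s_k,\ s_a\in\Gamma(z_a)\text{ for all }a\}.$$

\begin{definition}
A density of order $k$ is a pair $(m,f)$, where $m$ is a $\sigma$-finite measure on $E^k$ and $f:D_k\times E^k\to[0,\infty)$ is Borel, such that $\xi(t)$ has law $f(t,z)\,m(\dd z)$ for every $t\in D_k$. It is admissible if, for $m$-almost every $z$ and all $s\in\Gamma_k(z)$, we have $f(t,z)\to f(s,z)$ when $t\to s$ with $t_a>s_a$ for all $a$.
\end{definition}

\begin{theorem}[Kac-Rice formula of order $k$]\label{th:kr}
Assume that $\EE N^k<\infty$. Then an admissible density of order $k$ exists. For every admissible density $(m,f)$ and every Borel $g\ge0$,
\begin{equation}\label{eq:kr}
\EE\langle\Xi,g\rangle_k=\int_{E^k}\sum_{s\in\Gamma_k(z)}g(s,z)f(s,z)\,m(\dd z).
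\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:kr}.\end{proof}

To turn \eqref{eq:kr} into surface integrals, we split the law of $\xi(t)$ according to the gaps that contain a jump. Let $J\subset\{1,\dots,k\}$ with $1\in J$, and put $a^*=\max(J\cap[1,a])$. Let $\Omega_J(t)$ be the event that, for each $a\ge2$, there is a jump in $(t_{a-1},t_a]$ if and only if $a\in J$.

\begin{corollary}[Geometric form]\label{cor:geo}
Let $\EE N^k<\infty$, and let $S$ be a $\mathcal C^1$ hypersurface on which $(r,\nu)\ne0$. Assume that for all $J$ and $t\in D_k$,
$$\PP\big(\Omega_J(t),\ (X(t_a))_{a\in J}\in\dd x\big)=p^J_t(x)\,\dd x,$$
where $p^J$ is Borel in $(t,x)$, and continuous at each point $(s,x)$ with $0<s_1<\dots<s_k<H$ and $x\in S^J$. Then
$$\EE\binom ck=\sum_J\int_{((0,H)\times S)^J}\ \sum_{(s_a)_{a\notin J}}p^J_s(x)\ \prod_{a\in J}|(r(x_a),\nu(x_a))|\,\dd s_a\,\sigma(\dd x_a).$$
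The inner sum runs over the times such that $s_1<\dots<s_k<H$ and $\phi_{s_a-s_{a^*}}(x_{a^*})\in S$ for all $a\notin J$.
\end{corollary}
\begin{proof}See Appendix \ref{app:geo}.\end{proof}

For $k=1$ this is \eqref{eq:AG}, together with its version with modes, and the hypotheses follow from those of \cite{AG}. For general $k$, the term $J=\{1,\dots,k\}$ is the classical Rice integral. The other terms count the orbits that come back to $S$ before the next jump. For $k=2$ the additional term is
$$\int_0^H\!\!\int_S|(r(x),\nu(x))|\sum_{t\in(s,H)\,:\,\phi_{t-s}(x)\in S}p^{\{1\}}_{(s,t)}(x)\ \sigma(\dd x)\,\dd s.$$
Theorem \ref{th:kr} itself needs no Lebesgue density. It applies, for instance, to a process started from a fixed point.

\subsection{A Kac-Rice formula on a time grid}\label{ss:grid}

From now on we add the following condition, which is part of \cite[Assumption 2.3]{AG}.

\begin{assumption}\label{as:kappa}
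There is an integer $\kappa\ge1$ such that $\#\Gamma(z)\le\kappa$ for all $z\in E$.
\end{assumption}

Fix an integer $\ell\ge1$, the degree of the method. The grid is $\{0,h,2h,\dots,H\}$, where $H/h$ is an integer not smaller than $\ell$. We cut $[0,H]$ into consecutive blocks of $\ell$ steps, except for the last block, which has $\ell'\in[\ell,2\ell-1]$ steps.

For $L\ge1$, we define a signed measure $\mu_L$ on nondecreasing maps $v:[0,1]\to\{0,\dots,L\}$ by
$$\int F\,\dd\mu_L=\frac1{L!}\sum_{\tau}{\rm sgn}(\tau)\,L^{{\rm cyc}(\tau)}\,\EE F(v_\tau),\qquad v_\tau(u)=\sum_{\gamma\text{ cycle of }\tau}|\gamma|\,\one_{\{U_\gamma\le u\}}.$$
Here $\tau$ runs over the permutations of $L$ elements, ${\rm cyc}(\tau)$ is its number of cycles, and the $U_\gamma$ are independent and uniform on $(0,1)$. Given a pair $(v,v')$, we set
$$\psi(t_0+\ell hu)=t_0+hv(u),\qquad0\le u\le1,$$
on each block $[t_0,t_0+\ell h]$ but the last. The \emph{same} $v$ serves for all these blocks. On the last block we use $\ell'$ and $v'$ instead. Let $\mu$ be the image of $\mu_\ell\otimes\mu_{\ell'}$ under $(v,v')\mapsto\psi$. For $s\in[0,H]^k$ we write $\psi(s)=(\psi(s_1),\dots,\psi(s_k))$.

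\begin{lemma}\label{lem:mu}
Each $\psi$ is nondecreasing, takes its values in the grid, and satisfies $|\psi(s)-s|\le2\ell h$. The total variation of $\mu$ is at most $A=\binom{2\ell-1}{\ell}\binom{4\ell-3}{2\ell-1}$. For every $k$, every $s\in[0,H]^k$ and every polynomial $P$ in $k$ variables of total degree at most $\ell$,
\begin{equation}\label{eq:repro}
\int P(\psi(s))\,\mu(\dd\psi)=P(s).
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:mu}.\end{proof}

The constant $A$ depends neither on $h$ nor on $k$. Monotonicity matters because joint laws are not smooth across the diagonals $t_a=t_{a+1}$, so that $\psi(s)$ has to stay in $D_k$.

For a Borel functional $G$ of finite subsets of $(0,H)\times E$, we define
$$\Xi^\psi=\{(s,\xi(\psi(s))):s\in\Gamma(\xi(\psi(s)))\},\qquad G_h=\int G(\Xi^\psi)\,\mu(\dd\psi).$$
The variable $G_h$ is a function of $X(0),X(h),\dots,X(H)$. Every point of $\Xi$ or $\Xi^\psi$ has the form $(s,\xi_i)$ with $i\le N$ and $s\in\Gamma(\xi_i)$. Hence
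\begin{equation}\label{eq:card}
\#\Xi\le\kappa(N+1),\qquad\#\Xi^\psi\le\kappa(N+1).
\end{equation}
We write $c_h$ for $G_h$ when $G$ is the cardinality. For example, when $\ell=1$,
$$c_h=\sum_{j=0}^{H/h}\ \sum_{s\in\Gamma(\xi(jh))}\Big(1-\frac{|s-jh|}h\Big)_+ .$$
In words, one follows the orbit through each record and weights its crossings by a hat function. For $\ell\ge2$, the hat functions are replaced by the Lagrange basis of the blocks.

\begin{definition}\label{def:R}
Fix $\beta>0$ and $\e\in(0,H]$. Consider a density $(m,f)$ of order $k$ and a finite Borel function $\omega\ge0$ with the following property. For $m$-almost every $z$ and each $s\in\Gamma_k(z)$, there is a polynomial $P$ of degree less than $\beta$ such that
\begin{equation}\label{eq:holder}
|f(t,z)-P(t)|\le\omega(s,z)\,|t-s|_\infty^\beta\qquad\text{for }t\in D_k,\ |t-s|_\infty\le\e.
\end{equation}
We denote by $R_k$ the infimum of $\int\sum_{s\in\Gamma_k(z)}\omega(s,z)\,m(\dd z)$ over all such $(m,f,\omega)$, with $\inf\emptyset=\infty$.
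\end{definition}

The labels are frozen in \eqref{eq:holder}. Thus $R_k$ measures smoothness along the flow and near $S$ only. Bounds on $R_k$ are given in Subsection \ref{ss:models}.

\begin{theorem}[Sampled Kac-Rice formula]\label{th:sampled}
\begin{enumerate}
\item[(i)] There is an almost surely positive random variable $\delta$, which does not depend on $h$, such that $G_h=G(\Xi)$ for every $G$ on the event $\{2\ell h<\delta\}$.
\end{enumerate}
Assume further that $\beta\le\ell+1$ and $2\ell h\le\e$.
\begin{enumerate}
\item[(ii)] If $\EE N^k<\infty$ and $G=\langle\cdot,g\rangle_k$ with $|g|\le1$, then
$$|\EE G_h-\EE G(\Xi)|\le A\,(2\ell h)^\beta R_k.$$
\item[(iii)] If $\EE\,3^{\kappa N}<\infty$, then
$$\sup_{|G|\le1}|\EE G_h-\EE G(\Xi)|\le A\,(2\ell h)^\beta R_*,\qquad\text{where }R_*=\sum_{k\ge1}2^kR_k.$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sampled}.\end{proof}

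Item (iii) is the precise form of \eqref{eq:intro}. The proof of Theorem \ref{th:minimax} shows that the order $h^\beta$ cannot be improved by any formula based on the law of the sampled trajectory.

\section{Estimation from sampled trajectories}\label{s:stat}

We observe $n$ independent copies of $X(0),X(h),\dots,X(H)$. As in \cite[Section 3]{AG}, the field $r$ and the set $S$ are known, while the jump mechanism and the initial law are not. We estimate $\EE G(\Xi)$ by
$$\widehat G=\frac1n\sum_{i=1}^nG_h^{(i)},$$
where the superscript refers to the $i$-th trajectory. The cardinality gives an estimator $\widehat C$ of $C_S(H)$. The indicator that the cardinality equals $j$ gives an estimator $\widehat p_j$ of $\PP(c=j)$. Our benchmark is $\bar c=n^{-1}\sum_ic^{(i)}$, which would require observation in continuous time.

\begin{theorem}\label{th:est}
\begin{enumerate}
\item[(i)] Let $n\to\infty$ and $h\to0$, with no relation between them. Then $\widehat G\to\EE G(\Xi)$ almost surely for each bounded $G$. If $\EE N<\infty$, then $\widehat C\to C_S(H)$ almost surely.
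\end{enumerate}
Assume further that $\beta\le\ell+1$ and $2\ell h\le\e$.
\begin{enumerate}
\item[(ii)] If $\EE N^2<\infty$ and $R_1<\infty$, then
$$\big(\EE|\widehat C-C_S(H)|^2\big)^{1/2}\le A\kappa\Big(\frac{\EE(N+1)^2}n\Big)^{1/2}+A\,(2\ell h)^\beta R_1.$$
If moreover $n\to\infty$ and $nh^{2\beta}\to0$, then $\sqrt n\,(\widehat C-\bar c)\to0$ in $L^2$, and $\sqrt n\,(\widehat C-C_S(H))$ converges in law to $\mathcal N(0,{\rm Var}\,c)$.
\item[(iii)] If $\EE\,3^{\kappa N}<\infty$ and $|G|\le1$, the root mean square error of $\widehat G$ is at most $An^{-1/2}+A(2\ell h)^\beta R_*$. In addition,
$$\EE\sum_{j\ge0}|\widehat p_j-\PP(c=j)|\le\frac A{\sqrt n}\sum_{j\ge0}\PP(\kappa(N+1)\ge j)^{1/2}+A\,(2\ell h)^\beta R_*.$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\begin{remark}
The estimators do not depend on $\beta$, so that one choice of $\ell$ serves for all $\beta\le\ell+1$. For comparison, the non-stationary plug-in estimator of \cite{AG} gives the weight $h$ to each of the $H/h+1$ grid points. For a stationary process and fixed $h$, it therefore converges to $(1+h/H)\,C_S(H)$, however smooth the density is.
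\end{remark}

\section{Optimal rates for piecewise deterministic Markov processes}\label{s:pdmp}

\subsection{Two classes of smooth models}\label{ss:models}

For a Borel function $F$ on $[0,H]$, let $\|F\|_0=\sup|F|$. For $\gamma>0$ and $b=\lceil\gamma\rceil-1$, let $\|F\|_\gamma$ be the sum of the sup norms of $F,\dots,F^{(b)}$ and of the H\"older constant of order $\gamma-b$ of $F^{(b)}$. H\"older classes in several variables follow the same convention.

\begin{definition}
Let $\beta\ge1$ and $\Lambda>0$. The class $\mathcal M(\beta,\Lambda)$ consists of the PSPs satisfying Assumption \ref{as:jump} whose label is, on $[0,H]$, a Markov jump process of the following form. At time $t$, it jumps from $z$ to $\dd z'$ at the rate $q_t(z,z')K(z,\dd z')$, where $K$ is a Markov kernel, $q\ge0$ is Borel, and
$$\|t\mapsto q_t(z,z')\|_{\beta-1}\le\Lambda\qquad\text{for all }z,z'.$$
The kernel $K$ and the initial law are arbitrary.
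\end{definition}

For example, take a PDMP on $\mathcal X=\R^d$ with jump rate $\lambda(x)$ and transition kernel $Q(x,x')\,\dd x'$. Its label jumps at the rate
$$\lambda(\phi_tz)\,Q(\phi_tz,\phi_tz')\det D\phi_t(z')\,\dd z'.$$
Suppose that $r$ and $\lambda Q$ are smooth and bounded with bounded derivatives, and that all the $Q(x,\cdot)$ are supported in one compact set. Then we can take for $K(z,\cdot)$ the uniform law on a large ball. Under Assumption \ref{as:jump}, the process belongs to $\mathcal M(\beta,\Lambda)$ for every $\beta$ and a suitable $\Lambda$.

\begin{proposition}\label{prop:R}
\begin{enumerate}
\item[(i)] Let $r$ be smooth and $S$ compact. Assume that $X(t)$ has a Lebesgue density $p_t$, and that $(t,x)\mapsto p_t(x)$ is Borel and is $\beta$-H\"older on $[0,H]\times V$ for a neighborhood $V$ of $S$. Then $R_1<\infty$ for $\e$ small enough.
\item[(ii)] On $\mathcal M(\beta,\Lambda)$, with $\e=H$, the quantities $R_*$ and $\EE\,3^{\kappa N}$ are bounded by a constant that depends only on $(\beta,\Lambda,\kappa,H)$.
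\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:R}.\end{proof}

Item (i) is the quantitative form of the continuity hypothesis of \cite{AG}, and it needs no Markov property. Consider the stationary telegraph process simulated in \cite[Subsection 4.1]{AG}, whose position has a Laplace density. Item (i) applies to it with every $\beta$ at a nonzero level, and with $\beta=1$ at the level $0$. Item (ii) does not cover such velocity switches, since the new label then determines the time of the jump. For these models we obtain the order $h^\beta$ for the mean, whereas for the law we claim only consistency.

\subsection{The minimax rate}

Let $S$ be the connected compact $\mathcal C^1$ boundary of a domain (a single level if $d=1$), with $(r,\nu)\neq0$ on $S$. Apart from this, $d$, $r$ and $S$ are arbitrary. In a given mode, all crossings go in the same direction. Hence an orbit meets $S$ at most once, and Assumption \ref{as:kappa} holds with $\kappa=1$.

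\begin{theorem}[Minimax rate]\label{th:minimax}
Let $1\le\beta\le\ell+1$ and $\Lambda>0$. There are constants $0<M_1<M_2$ such that, for all $n\ge1$ and $h\le H/(2\ell)$,
$$M_1\big(n^{-1/2}+h^\beta\big)\le\inf_{\widetilde C}\sup_{\mathcal M(\beta,\Lambda)}\EE|\widetilde C-C_S(H)|\le\sup_{\mathcal M(\beta,\Lambda)}\EE|\widehat C-C_S(H)|\le M_2\big(n^{-1/2}+h^\beta\big),$$
where the infimum is over all estimators. The same bounds hold for the estimation of the law of $c$ in the $\ell^1$ norm, with $(\widehat p_j)$ in place of $\widehat C$.

The lower bounds already hold over the time-homogeneous PDMPs of the class whose density is continuous near $S$, even when the initial law and the transition kernel are known.
\end{theorem}
\begin{proof}See Appendix \ref{app:minimax}.\end{proof}

In particular, the parametric rate can be attained if and only if $h=O(n^{-1/(2\beta)})$.

\subsection{What is gained by observing the velocity}

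Our estimators use the mode, which determines the velocity. The next result shows that smoothness of the one-time marginals may be of no help when only the positions are recorded. The Markov property is not required here.

\begin{proposition}\label{prop:velocity}
Let $d=1$ and $S=\{0\}$, with three modes of velocities $-1$, $1$ and $3$. Consider the PSPs such that $N\le3$ and $R_1=0$ for every $\beta$, with $\e=H$. Let $h\le H/(2\ell)$. On this class, $\widehat C$ is unbiased and its standard deviation is at most $4A/\sqrt n$. On the other hand, for every $n$, any estimator $\widetilde C$ based on the sampled positions alone satisfies
$$\sup\EE|\widetilde C-C_S(H)|\ge\frac h{28H}.$$
\end{proposition}
\begin{proof}See Appendix \ref{app:velocity}.\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} A. Alfonsi and V. Bally. A generic construction for high order approximation schemes of semigroups using random grids. arXiv:1905.08548.
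\bibitem{Alt} R. Altmeyer. Approximation of occupation time functionals. arXiv:1706.03418.
\bibitem{AAL} D. Armentano, J.-M. Aza\"is and J. R. Le\'on. On a general Kac-Rice formula for the measure of a level set. arXiv:2304.07424.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{AG} R. Aza\"is and A. Genadot. Estimation of the average number of continuous crossings for non-stationary non-diffusion processes. arXiv:1703.10192.
\bibitem{BL08} K. Borovkov and G. Last. On level crossings for a general class of piecewise-deterministic Markov processes. \emph{Adv. Appl. Probab.} 40 (2008), 815--834.
\bibitem{BL12} K. Borovkov and G. Last. On Rice's formula for stationary multivariate piecewise smooth processes. \emph{J. Appl. Probab.} 49 (2012), 351--363.
\bibitem{Bos} L. Bos. Bounding the Lebesgue function for Lagrange interpolation in a simplex. \emph{J. Approx. Theory} 38 (1983), 43--59.
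\bibitem{CY} T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39 (2011), 2330--2355.
\bibitem{DM15} F. Dalmao and E. Mordecki. Rice formula for processes with jumps and applications. arXiv:1212.5938.
\bibitem{Da93} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{Ew} W. J. Ewens. The sampling theory of selectively neutral alleles. \emph{Theoret. Population Biol.} 3 (1972), 87--112.
\bibitem{Ke} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Rey} C. Rey. Arbitrary order total variation convergence of Markov semigroups using random grids. arXiv:2103.05701.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{s:kr}}\label{app:A}

\subsection{Proof of Theorem \ref{th:kr}}\label{app:kr}

\paragraph{Measurability.} For $s\in(0,H)$, we have $s\in\Gamma(z)$ if and only if $\phi_s(z)\in S$ and, for some integer $j$ and all $j'\ge j$, the compact set $\{\phi_{s+u}(z):1/j'\le|u|\le1/j\}$ misses $S$. For fixed $j$ and $j'$, this last condition is open in $(z,s)$. Thus $\{(z,s):s\in\Gamma(z)\}$ is a Borel set with countable sections. By the Lusin-Novikov theorem \cite[Theorem 18.10]{Ke}, it is a countable disjoint union of graphs of Borel functions. Consequently, sums over $\Gamma_k(z)$ are measurable and Tonelli's theorem applies to them.

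\paragraph{A first admissible density.} Consider the measure on $E^k\times[0,\infty]^k\times[0,\infty]^k$ given by
$$\Pi=\EE\sum_{i\in\{0,\dots,N\}^k}\delta_{((\xi_{i_a})_a,\,(T_{i_a})_a,\,(T_{i_a+1})_a)}.$$
Its mass $\EE(N+1)^k$ is finite. We can therefore disintegrate it as $m^\circ(\dd z)\,\Pi_z(\dd u,\dd v)$, where the $\Pi_z$ are probability measures. Set
$$f^\circ(t,z)=\Pi_z(u_a\le t_a<v_a\text{ for all }a).$$
For $t\in D_k$, exactly one $i$ satisfies $T_{i_a}\le t_a<T_{i_a+1}$ for all $a$, and then $\xi(t)=(\xi_{i_a})_a$. Hence $(m^\circ,f^\circ)$ is a density of order $k$. The indicator of $\prod_a[u_a,v_a)$ is right-continuous in $t$, so this density is admissible by dominated convergence. Sorting the crossings according to the inter-jump intervals that contain them, we get
\begin{equation}\label{eq:canon}
\EE\langle\Xi,g\rangle_k=\int\sum_{s\in\Gamma_k(z)}g(s,z)\prod_a\one_{\{u_a\le s_a<v_a\}}\,\dd\Pi=\int\sum_{s\in\Gamma_k(z)}g(s,z)f^\circ(s,z)\,m^\circ(\dd z).
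\end{equation}

\paragraph{Other admissible densities.} Let $(m,f)$ be admissible. Let $\rho$ and $\rho^\circ$ be the densities of $m$ and $m^\circ$ with respect to $\bar m=m+m^\circ$. For $\bar m$-almost every $z$, the equality
$$\rho(z)f(t,z)=\rho^\circ(z)f^\circ(t,z)$$
holds for all rational $t\in D_k$, since both sides are densities of $\xi(t)$. Moreover, $\rho=0$ holds $\bar m$-almost everywhere on the $m$-null set where admissibility fails. Every $s\in\Gamma_k(z)$ is interior to $D_k$, so it is a limit from the right of rational points of $D_k$. Thus, for $\bar m$-almost every $z$, the equality extends to all $s\in\Gamma_k(z)$. Inserting it in \eqref{eq:canon} gives \eqref{eq:kr}.

\subsection{Proof of Corollary \ref{cor:geo}}\label{app:geo}

Define $\iota_J:E^J\to E^k$ by $(\iota_Jw)_a=w_{a^*}$, and let $m_J$ be the image of the Lebesgue measure under $\iota_J$. It is $\sigma$-finite, and it is carried by the set $F_J$ of those $z$ such that, for $a\ge2$, $z_a\ne z_{a-1}$ if and only if $a\in J$. The sets $F_J$ form a partition of $E^k$. Put $m=\sum_Jm_J$ and, for $\iota_Jw\in F_J$,
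$$f(t,\iota_Jw)=p^J_t\big((\phi_{t_a}w_a)_{a\in J}\big)\prod_{a\in J}\det D\phi_{t_a}(w_a).$$
On $\Omega_J(t)$ we have $\xi(t)=\iota_J((\xi(t_a))_{a\in J})$. Hence $(m,f)$ is a density of order $k$. It is admissible by the continuity of $p^J$.

The map $(s,x)\mapsto\phi_{-s}(x)$, defined on $(0,H)\times S$, has the differential
$$(\dot s,\dot x)\mapsto D\phi_{-s}(x)\,(\dot x-\dot s\,r(x)).$$
Its Jacobian is therefore $|(r(x),\nu(x))|\det D\phi_{-s}(x)$. By transversality, all the times at which an orbit meets $S$ are isolated, so the preimages of $w$ are the points $(s,\phi_sw)$ with $s\in\Gamma(w)$. For Borel $F\ge0$, the area formula gives
$$\int_E\sum_{s\in\Gamma(w)}F(s,\phi_sw)\det D\phi_s(w)\,\dd w=\int_0^H\!\!\int_SF(s,x)\,|(r(x),\nu(x))|\,\sigma(\dd x)\,\dd s.$$
We take $g=1$ in \eqref{eq:kr} and apply this identity to each variable $w_a$, $a\in J$. For $a\notin J$, the condition $s_a\in\Gamma(w_{a^*})$ becomes $\phi_{s_a-s_{a^*}}(x_{a^*})\in S$. This gives the stated formula.

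\subsection{Proof of Lemma \ref{lem:mu}}\label{app:mu}

We have $v_\tau(0)=0$ and $v_\tau(1)=L$. Hence $\psi$ fixes the endpoints of each block, and maps the block monotonically to its own grid points. This proves the first assertion. Since $\sum_\tau x^{{\rm cyc}(\tau)}=x(x+1)\cdots(x+L-1)$, the total variation of $\mu_L$ is at most $\binom{2L-1}L$. This proves the second assertion.

Let $0=u_0\le u_1\le\dots\le u_{k+1}=1$. Put $w_a=u_a-u_{a-1}$ and $n_a=v(u_a)-v(u_{a-1})$. For $v=v_\tau$, independence gives
$$\EE\prod_ax_a^{n_a}=\prod_\gamma\sum_aw_ax_a^{|\gamma|}.$$
Recall that ${\rm sgn}(\tau)=\prod_\gamma(-1)^{|\gamma|-1}$, and recall the exponential formula
$$\frac1{L!}\sum_\tau\prod_\gamma y_{|\gamma|}=[\zeta^L]\exp\Big(\sum_{j\ge1}\frac{y_j\zeta^j}j\Big),$$
where $[\zeta^L]$ extracts a coefficient. With $y_j=(-1)^{j-1}L\sum_aw_ax_a^j$, it reads
$$\int\prod_ax_a^{n_a}\,\dd\mu_L=[\zeta^L]\prod_a(1+x_a\zeta)^{Lw_a}.$$
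We differentiate $j_a$ times in $x_a$ at $x=(1,\dots,1)$, where $|j|=\sum_aj_a\le L$. With the notation $(x)_j=x(x-1)\cdots(x-j+1)$, this gives
$$\int\prod_a(n_a)_{j_a}\,\dd\mu_L=\prod_a(Lw_a)_{j_a}\cdot[\zeta^L]\big(\zeta^{|j|}(1+\zeta)^{L-|j|}\big)=\prod_a(Lw_a)_{j_a}.$$
These products span the polynomials of degree at most $L$. Therefore
$$\int P(v(u_1),\dots,v(u_k))\,\mu_L(\dd v)=P(Lu_1,\dots,Lu_k)\qquad\text{if }\deg P\le L.$$
After relabeling, this holds for points $u_a\in[0,1]$ in any order. Each $\psi(s_a)$ is an affine function of one value of $v$ or of $v'$. Integrating first in $v'$ and then in $v$ gives \eqref{eq:repro}. In particular, $\mu$ has total mass $1$.

\subsection{Proof of Theorem \ref{th:sampled}}\label{app:sampled}

(i) Let $\delta$ be the infimum of $|u|$ over all $u$ such that $\phi_u(X(T_j-))\in S$ or $\phi_u(X(T_j))\in S$ for some $1\le j\le N$. Since $N$ is finite, Assumption \ref{as:jump} gives $\delta>0$ almost surely.

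Suppose that $2\ell h<\delta$. Let $s$ and $\psi(s)$ lie in the inter-jump intervals of indices $i$ and $i'$. If $i=i'$, then $\Xi$ and $\Xi^\psi$ agree at time $s$. If $i\ne i'$, each of the two intervals has an endpoint $T_j$, with $1\le j\le N$, between $s$ and $\psi(s)$. Thus each of $\phi_s(\xi_i)$ and $\phi_s(\xi_{i'})$ has the form $\phi_u(X(T_j-))$ or $\phi_u(X(T_j))$ with $|u|<\delta$. Neither belongs to $S$, so neither $\Xi$ nor $\Xi^\psi$ has a point at time $s$. Hence $\Xi^\psi=\Xi$ for all $\psi$, and we conclude because $\mu$ has mass $1$.

\smallskip\noindent
(ii) We may assume that $R_k<\infty$. Let $(m,f,\omega)$ be as in Definition \ref{def:R}. Condition \eqref{eq:holder} implies that $P(s)=f(s,z)$ and that $(m,f)$ is admissible. Since $\psi$ is nondecreasing,
$$\langle\Xi^\psi,g\rangle_k=\sum_t\ \sum_{s\in\Gamma_k(\xi(t))}\one_{\{\psi(s)=t\}}\,g(s,\xi(t)),$$
where $t$ runs over the finitely many points of $D_k$ with coordinates in the grid. Taking expectations, first for $g\ge0$, we obtain
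$$\EE\langle\Xi^\psi,g\rangle_k=\int\sum_{s\in\Gamma_k(z)}g(s,z)f(\psi(s),z)\,m(\dd z).$$
By \eqref{eq:card}, this is at most $\kappa^k\EE(N+1)^k$ for $g=1$, uniformly in $\psi$. The identity therefore extends to bounded $g$, and Fubini's theorem applies with respect to $|\mu|$. Subtracting \eqref{eq:kr}, we get the exact remainder
$$\EE G_h-\EE G(\Xi)=\int\sum_{s\in\Gamma_k(z)}g(s,z)\Big[\int f(\psi(s),z)\,\mu(\dd\psi)-f(s,z)\Big]m(\dd z).$$
We have $\deg P<\beta\le\ell+1$. By \eqref{eq:repro}, the bracket equals $\int[f(\psi(s),z)-P(\psi(s))]\,\mu(\dd\psi)$. Since $\psi(s)\in D_k$ and $|\psi(s)-s|_\infty\le2\ell h\le\e$, its absolute value is at most $A(2\ell h)^\beta\omega(s,z)$. It remains to take the infimum over $(m,f,\omega)$.

\smallskip\noindent
(iii) For a set $F$ of $k$ points, put $g_k(F)=\sum_{F'\subset F}(-1)^{\#(F\setminus F')}G(F')$, so that $|g_k|\le2^k$. By M\"obius inversion,
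$$G(\Xi)=G(\emptyset)+\sum_{k\ge1}\langle\Xi,g_k\rangle_k,$$
and the same holds for $\Xi^\psi$. By \eqref{eq:card}, both series are absolutely dominated by the integrable variable $3^{\kappa(N+1)}$. We may thus integrate term by term. The constant terms cancel, and (ii) bounds the $k$-th difference by $2^kA(2\ell h)^\beta R_k$.

\section{Proofs of Section \ref{s:stat}}\label{app:B}

\subsection{Proof of Theorem \ref{th:est}}

(i) By Theorem \ref{th:sampled}(i) and \eqref{eq:card},
\begin{equation}\label{eq:dom}
|c_h|\le A\kappa(N+1),\qquad|c_h-c|\le(A+1)\kappa(N+1)\one_{\{\delta\le2\ell h\}}.
\end{equation}
Fix an integer $j$. For all $h$ such that $2\ell h\le1/j$, the difference $|\widehat C-\bar c|$ is at most the empirical mean of $(A+1)\kappa(N+1)\one_{\{\delta\le1/j\}}$. This bound does not depend on $h$, and it converges almost surely to its expectation. That expectation tends to $0$ as $j\to\infty$. Since $\bar c\to C_S(H)$ almost surely, the claim on $\widehat C$ follows. For a bounded $G$, the same argument applies with $\sup|G|$ in place of $\kappa(N+1)$.

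\smallskip\noindent
(ii) The standard deviation is bounded by means of \eqref{eq:dom}, and the bias by Theorem \ref{th:sampled}(ii) with $k=1$ and $g=1$. Furthermore,
$$n\,\EE(\widehat C-\bar c)^2={\rm Var}(c_h-c)+n\,(\EE c_h-\EE c)^2.$$
The first term tends to $0$ by \eqref{eq:dom} and dominated convergence. The second is $O(nh^{2\beta})$. The central limit theorem for $\bar c$ then gives the limit law.

\smallskip\noindent
(iii) The first claim follows from $|G_h|\le A$ and Theorem \ref{th:sampled}(iii). By \eqref{eq:card}, we have
$${\rm Var}\,\widehat p_j\le\frac{A^2}n\,\PP(\kappa(N+1)\ge j).$$
Finally, let $G(F)$ be the sign of $\EE\widehat p_j-\PP(c=j)$ for $j=\#F$. Then $\sum_j|\EE\widehat p_j-\PP(c=j)|=\EE G_h-\EE G(\Xi)$, and Theorem \ref{th:sampled}(iii) applies again.

\section{Proofs of Section \ref{s:pdmp}}\label{app:C}

\subsection{Proof of Proposition \ref{prop:R}}\label{app:R}

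(i) Let $m$ be the Lebesgue measure and $f(t,z)=p_t(\phi_tz)\det D\phi_t(z)$. Choose $\e$ such that $\phi_u(S)\subset V$ for $|u|\le\e$. The labels $z$ with $\Gamma(z)\ne\emptyset$ lie in the compact set $E_0=\bigcup_{0\le s\le H}\phi_{-s}(S)$. For $s\in\Gamma(z)$, the function $f(\cdot,z)$ is $\beta$-H\"older on $[s-\e,s+\e]\cap[0,H]$, uniformly in $(s,z)$. Taylor's formula gives \eqref{eq:holder} with a constant $\omega$. Hence $R_1\le\omega\,\kappa\,m(E_0)<\infty$.

\smallskip\noindent
(ii) The total rate $\lambda_t(z)=\int q_t(z,z')K(z,\dd z')$ satisfies $\|\lambda_\cdot(z)\|_{\beta-1}\le\Lambda$. In particular, $N$ is stochastically dominated by a Poisson variable of mean $\Lambda H$, which bounds $\EE\,3^{\kappa N}$. We set
$$b=\lceil\beta\rceil-1,\qquad\theta=2\cdot3^\kappa,\qquad\Lambda'=(1+\theta)\Lambda.$$
Below, $M$ is a constant that depends only on $(\beta,\Lambda,\kappa,H)$ and may change from line to line.

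\paragraph{Step 1: a product formula.} Let $(\zeta_j)_{j\ge0}$ be a Markov chain with kernel $K$, started from the law of $\xi(0)$. Fix integers $0\le i_1\le\dots\le i_k=j$. Write $\zeta_i=(\zeta_{i_1},\dots,\zeta_{i_k})$, and put $i_0=0$ and $t_0=0$. Let $B(t)$ be the bidiagonal matrix indexed by $\{0,\dots,j\}$ with entries
$$B(t)_{l,l}=-\lambda_t(\zeta_l),\qquad B(t)_{l,l+1}=\theta\,q_t(\zeta_l,\zeta_{l+1}).$$
Let $W$ solve $\partial_vW(u,v)=W(u,v)B(v)$ with $W(u,u)=I$. For $u\le v$ and $l\le l'$, variation of constants gives
$$W(u,v)_{l,l'}=\theta^{l'-l}\int\prod_{e=l+1}^{l'}q_{w_e}(\zeta_{e-1},\zeta_e)\,\exp\Big(-\sum_{e=l}^{l'}\int_{w_e}^{w_{e+1}}\lambda_t(\zeta_e)\,\dd t\Big)\dd w_{l+1}\cdots\dd w_{l'},$$
where the integral is over $u=w_l\le w_{l+1}\le\dots\le w_{l'+1}=v$. The integrand is the joint density of the jump times and successive labels of the Markov jump process on $(u,v]$, with respect to the Lebesgue measure and the kernel $K$. Consequently,
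\begin{equation}\label{eq:prod}
\PP\big(\xi(t)\in\dd z,\ \text{exactly $i_a$ jumps in $(0,t_a]$ for all }a\big)=\theta^{-i_k}\,\EE\big[F_i(t);\ \zeta_i\in\dd z\big],
\end{equation}
where
$$F_i(t)=\prod_{a=1}^kW(t_{a-1},t_a)_{i_{a-1},i_a}.$$

\paragraph{Step 2: smoothness of $F_i$.} We use the maximum row sum norm, in which the following bounds do not depend on the size of the matrices. We have $\|B(t)\|\le\Lambda'$ and $\|B\|_{\beta-1}\le M$. By Gronwall's lemma,
\begin{equation}\label{eq:gron}
\|W(u,v)\|\le\exp(\Lambda'|v-u|).
\end{equation}
The matrix $Y(t)=W(0,t)$ satisfies $Y'=YB$ and $(Y^{-1})'=-BY^{-1}$. By induction on the order of differentiation, $\|Y\|_\beta$ and $\|Y^{-1}\|_\beta$ are at most $M$. Since $W(u,v)=Y(u)^{-1}Y(v)$, the partial derivatives of order at most $b$ of each entry of $W$ are bounded by $M$, and are $(\beta-b)$-H\"older with constant $M$.

Each variable $t_a$ appears in at most two factors of $F_i$. A partial derivative of $F_i$ of order at most $b$ is therefore a sum of at most $2^b$ products, in each of which at most $b$ factors are differentiated. By \eqref{eq:gron}, the product of the other factors is at most $\exp(\Lambda'H)$ on $D_k$. Hence this derivative is bounded by $M$.

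To compare its values at two points $t,t'\in D_k$, we change one factor at a time. In each of the $k$ resulting terms, the product of the unchanged, undifferentiated factors is at most $\exp(2\Lambda'H)$. The derivative is thus $(\beta-b)$-H\"older for $|\cdot|_\infty$, with constant $Mk$. All these bounds are uniform in $i$ and in the path of the chain.

\paragraph{Step 3: a density of order $k$.} Put $m=\sum_i\theta^{-i_k}\,\PP(\zeta_i\in\cdot)$. This measure is finite, because at most $(j+1)^{k-1}$ sequences $i$ end at $j$. It is the image, under $(i,\zeta)\mapsto\zeta_i$, of the finite measure $\sum_i\theta^{-i_k}\delta_i\otimes{\rm Law}(\zeta)$. We disintegrate the latter over $m$, and let $f(t,z)$ be the average of $F_i(t)$ under the conditional probability given $\zeta_i=z$.

Summing \eqref{eq:prod} over $i$ shows that $(m,f)$ is a density of order $k$. Being an average, $f(\cdot,z)$ inherits the bounds of Step 2. The set $D_k$ is convex, and the differential of order $b$ has $k^b$ terms. Taylor's formula therefore gives \eqref{eq:holder} with $\omega=Mk^{b+1}$. Hence
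$$R_k\le Mk^{b+1}\sum_i\theta^{-i_k}\,\EE\,\#\Gamma_k(\zeta_i).$$

\paragraph{Step 4: summation over $k$.} Fix $j$. A pair $(i,s)$ with $i_k=j$ and $s\in\Gamma_k(\zeta_i)$ is determined by the set $\{(i_a,s_a):a\le k\}$. This is a $k$-element subset of $\{(l,u):l\le j,\ u\in\Gamma(\zeta_l)\}$, which has at most $\kappa(j+1)$ elements. It follows that
$$R_*\le M\sum_{j\ge0}\theta^{-j}\sum_{k\ge1}2^kk^{b+1}\binom{\kappa(j+1)}k\le M\sum_{j\ge0}\theta^{-j}\,(\kappa(j+1))^{b+1}\,3^{\kappa(j+1)}.$$
The last series converges because $\theta=2\cdot3^\kappa$.

\subsection{Proof of Theorem \ref{th:minimax}}\label{app:minimax}

The upper bounds follow from Theorem \ref{th:est} and Proposition \ref{prop:R}(ii). For the lower bounds, we keep the mode constant.

\paragraph{A family of PDMPs.} Each orbit meets $S$ at most once, and it does so transversally. Thus $(x,u)\mapsto\phi_u(x)$ is a $\mathcal C^1$ diffeomorphism from $S\times\R$ onto an open invariant set $O$. We write $u(z)$ for the second coordinate of $z\in O$.

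Let $X(0)=\phi_{-s_0}(x_0)$, where $x_0$ is uniform on $S$, and $s_0$ is independent of $x_0$ and has a continuous density $\varrho$ supported in $[H/3,2H/3]$. The process jumps from $z$ to $\phi_H(z)$ at the rate
$$\lambda(z)=\alpha-\eta\,h^{\beta-1}\sin(2\pi u(z)/h),\qquad\alpha\in[\Lambda/4,\Lambda/2],\quad\eta\in\{0,\eta_0\},$$
with $\lambda=\alpha$ outside $O$. The norm $\|\cdot\|_{\beta-1}$ of $t\mapsto h^{\beta-1}\sin(2\pi(u+t)/h)$ is bounded uniformly in $u$ and in $h\le H$. We choose $\eta_0>0$ such that $\eta_0$ times this bound is at most $\Lambda/4$. Then $\lambda\ge0$, and the label has the form required in $\mathcal M(\beta,\Lambda)$, with $K(z,\cdot)=\delta_{\phi_H(z)}$ and $q_t(z,z')=\lambda(\phi_tz)$.

Let $N_t$ be the number of jumps in $(0,t]$. Then
$$X(t)=\phi_{t+HN_t}(X(0)),\qquad u(X(t))=t-s_0+HN_t.$$
Since $H/h$ is an integer, a jump does not change the rate. Given $X(0)$, the process $(N_t)$ is therefore a Poisson process with intensity
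\begin{equation}\label{eq:intensity}
\alpha-\eta\,h^{\beta-1}\sin(2\pi(t-s_0)/h).
\end{equation}
A jump from or to $S$ would have to occur at time $s_0$, so Assumption \ref{as:jump} holds. In the coordinates $(x,u)$, the density of $X(t)$ is proportional to
$$\sum_{j\ge0}\varrho(t+jH-u)\,\PP(N_t=j\mid s_0=t+jH-u).$$
This is a locally finite sum of continuous functions of $(t,u)$. Hence $X(t)$ has a Lebesgue density, which is jointly continuous near $S$.

Finally, $c=\one_{\{N_{s_0}=0\}}$. Integrating \eqref{eq:intensity} over $[0,s_0]$, we find
\begin{equation}\label{eq:value}
C_S(H)=\PP(c=1)=\EE\exp\Big(-\alpha s_0-\frac{\eta h^\beta}{2\pi}\big(1-\cos(2\pi s_0/h)\big)\Big).
\end{equation}
In this family, a lower bound for the mean is thus also a lower bound for the law of $c$.

\paragraph{The two-point bound.} Suppose that two models give the laws $\PP_0$ and $\PP_1$ to the data, and that their values of $C_S(H)$ differ by $\Delta$. We use Le Cam's argument and integrate the triangle inequality against $\PP_0\wedge\PP_1$. It shows that, in one of the two models, the risk of any estimator is at least
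\begin{equation}\label{eq:lecam}
\tfrac12\,\Delta\,\big(1-d_{\rm TV}(\PP_0,\PP_1)\big).
\end{equation}

\paragraph{The term $h^\beta$.} Take $\alpha=\Lambda/4$, and compare $\eta=0$ with $\eta=\eta_0$. In both cases, the integral of \eqref{eq:intensity} over a grid cell is $\alpha h$. The data are a function of the initial states and of the numbers of jumps in the cells. They therefore have the same law in the two models.

The exponent in \eqref{eq:value} is bounded uniformly in $h\le H$. Hence $\Delta$ is at least a positive constant times
$$h^\beta\,\EE\big(1-\cos(2\pi s_0/h)\big).$$
This expectation is positive for every $h\in\{H/j:j\ge1\}$, and it tends to $1$ as $h\to0$ by the Riemann-Lebesgue lemma. It is thus bounded away from $0$, and \eqref{eq:lecam} gives a lower bound of order $h^\beta$.

\paragraph{The term $n^{-1/2}$.} Take $\eta=0$, and compare $\alpha=\Lambda/4$ with $\alpha'=\alpha+\gamma n^{-1/2}$, where $0<\gamma\le\Lambda/4$ and $H\gamma^2/\alpha\le1/2$. The Kullback-Leibler divergence between the laws of the data is at most the one between the laws of the $n$ Poisson processes, which is
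$$nH\big(\alpha'\log(\alpha'/\alpha)-\alpha'+\alpha\big)\le nH\,\frac{(\alpha'-\alpha)^2}\alpha\le\frac12.$$
By Pinsker's inequality, $d_{\rm TV}\le1/2$. By \eqref{eq:value}, $\Delta\ge(H/3)\exp(-\Lambda H)\,\gamma n^{-1/2}$. Hence \eqref{eq:lecam} gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is at least half their sum, which proves the theorem.

\subsection{Proof of Proposition \ref{prop:velocity}}\label{app:velocity}

The claim on $\widehat C$ follows from Theorem \ref{th:sampled}(ii) and \eqref{eq:dom}, with $\kappa=1$.

For the lower bound, let the initial position $x_0$ be uniform on $[-7H,7H]$ and independent of the velocity process. In the first model, the velocity is always $1$. In the second model, one of the $H/h$ grid cells is chosen uniformly at random. The velocity takes the values $3$ and $-1$ on the two halves of this cell, in a uniformly random order, and it equals $1$ elsewhere. We take it right-continuous and extend it with period $H$.

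In both models $N\le3$, and Assumption \ref{as:jump} holds. The position at each grid time $jh$ is $x_0+jh$, so the sampled positions have the same law.

In both models, the law of the velocity does not depend on $t\in[0,H]$. In the second one, it gives the mass $h/(2H)$ to each of $3$ and $-1$. The displacement is at most $3H$. Hence, on $[-4H,4H]$, the density of $X(t)$ in a given mode is the probability of that mode divided by $14H$. An orbit that crosses $0$ during $(0,H)$ stays in $[-3H,3H]$ on $[0,H]$. Thus $t\mapsto p_t(\phi_tz)$ is constant whenever $\Gamma(z)\ne\emptyset$, and $R_1=0$ for every $\beta$.

By Corollary \ref{cor:geo} with $k=1$, the value of $C_S(H)$ is the mean speed divided by $14$. It equals $1/14$ in the first model and $(1+h/H)/14$ in the second. We conclude by \eqref{eq:lecam}.

\end{document}
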